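# ADDING NOISE UNDER NEAR EPOCH DEPENDENCE: EXACT MIXING THRESHOLDS AND MINIMAX RATES FOR DEBIASED ESTIMATION

Claude

*Autonomous unpublished manuscript*

Near epoch dependence is used in econometrics because simple models can fail to be mixing. We determine when independent additive noise removes the difference. Let $v(m)$ bound the mean squared error of approximating a stationary process from its last $m$ inputs. If $\sum v(m)<\infty$, arbitrarily small Gaussian white noise makes every such process with α-mixing inputs α-mixing. Otherwise no independent stationary noise does so. For i.i.d. inputs, Gaussian white noise, and nonincreasing $mv(m)$, the exact condition is $\sum v(m)/\log\log m<\infty$.

We then find the minimax rate for estimating an expected conditional covariance from arbitrary first-stage fits that have error $r$ at noise level $\sigma$. For bounded responses, Lipschitz regressions, unrestricted designs, bounded smooth noise, and dependence coefficients at most $m^{-a}$ with $a>1$, the rate is
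$$T^{-1/2}+r^2+r\min\{1,(\sigma^2T^a)^{-1/(2a+2)}\}.$$
Without noise, therefore, the second-order error $r^2$ familiar from independent data is unattainable. With suitable noise and β-mixing inputs, cross-fitting is asymptotically normal for any bounded learner with error $o_P(T^{-1/4})$.

## 1. INTRODUCTION

Much of nonparametric time series theory assumes mixing, a property that can fail in elementary models. Andrews (1984) proved that the stationary solution of
$$X_t=\tfrac12X_{t-1}+\varepsilon_t, \tag{1.1}$$
where the $\varepsilon_t$ are independent random signs, is not α-mixing. A parallel theory has therefore been built for near epoch dependent (NED) processes, largely one estimator at a time. See Andrews (1995), Lu and Linton (2007), and Yuan and Spindler (2022). Li, Lu, and Linton (2012) obtained uniform rates for local linear fitting under NED, with semiparametric estimation as the intended application.

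This paper takes up two questions behind that work. How far is an NED process from a mixing one? And when does an accurate first stage deliver root-$T$ semiparametric inference under NED? Both answers are expressed in terms of a small amount of added noise.

We use the framework of Li et al. (2012). Let $\{\varepsilon_t\}$ be a stationary input sequence, and let $X_t=\Psi(\varepsilon_t,\varepsilon_{t-1},\ldots)\in\mathbb R^d$. An *envelope* is a nonincreasing sequence $v(1),v(2),\ldots$ of nonnegative numbers tending to zero.

**DEFINITION 1.** *The process $\{X_t\}$ is NED with envelope $v$ if there are Borel functions $\Psi_m$ such that $X_t^{(m)}=\Psi_m(\varepsilon_t,\ldots,\varepsilon_{t-m+1})$ satisfies*
$$\mathbb E\|X_t-X_t^{(m)}\|^2\le v(m),\qquad m\ge1. \tag{1.2}$$

For a stationary process, consider the observations dated $t\le0$ and those dated $t\ge k$. The coefficient $\alpha(k)$ is the supremum of $|\mathsf P(A\cap B)-\mathsf P(A)\mathsf P(B)|$ over events determined by the first and second group, respectively. The coefficient $\beta(k)$ is the total variation distance between the joint law of the two groups and the product of their laws.

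Our first group of results identifies the envelopes for which noise restores mixing. With α-mixing inputs the exact condition is $\sum v(m)<\infty$, which is implied by the size $-1/2$ condition of McLeish (1975). With i.i.d. inputs, Gaussian white noise, and nonincreasing $mv(m)$, the threshold for α-mixing moves by an iterated logarithm, whereas the threshold for β-mixing does not move.

The sufficiency of $\sum v(m)<\infty$ is the elementary part. It uses the Hellinger argument of Kakutani (1948), in the way that Tong and van Handel (2014) combined square summable couplings with noisy observations of Markov chains. The contributions here are the converses and the iterated logarithm threshold. The latter follows from a new criterion for α-mixing that applies when the information between past and future is infinite. Exact criteria for Gaussian processes are classical (Helson and Sarason, 1967; Ibragimov and Rozanov, 1978), but their spectral methods are not available in our setting.

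Our second group of results concerns debiased estimation (Chernozhukov et al., 2018). For independent data, first-stage errors of size $r$ contribute only $r^2$ to the final error. This cannot be improved without further structure (Balakrishnan, Kennedy, and Wasserman, 2023; Jin and Syrgkanis, 2024). The time series versions for general learners in Semenova et al. (2023) and Yu et al. (2026) rely on β-mixing.

We study an expected conditional covariance with bounded responses, Lipschitz regressions, and an unrestricted design. Under NED, however fast the envelope decays, every estimator can incur an error of order $r$. What restores the second-order error is accuracy of the first stage at perturbed covariates. We find the exact trade-off for polynomial envelopes.

Section 2 states the mixing thresholds. Section 3 gives the general results from which their positive parts follow. Section 4 treats semiparametric estimation. Lemmas are in Appendix A and proofs are in Appendix B.

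## 2. MIXING THRESHOLDS FOR NOISY NED PROCESSES

For $\sigma>0$, put
$$\widetilde X_t=X_t+\sigma\xi_t. \tag{2.1}$$
Write $\alpha_\sigma,\beta_\sigma$ for the mixing coefficients of $\{\widetilde X_t\}$, and $\alpha_\varepsilon,\beta_\varepsilon$ for those of the inputs. The noise may be measurement error, or it may be added by the statistician.

**A1.** The coordinates of the vectors $\xi_t$, $t\in\mathbb Z$, are i.i.d., centered, and independent of $\{\varepsilon_t\}$. Their density $p_\xi$ has a locally absolutely continuous square root, and $I_\xi=4\int\{(\sqrt{p_\xi})'\}^2<\infty$.

The normal density satisfies A1. So does the density $\cos^2(\pi u/2)$ on $[-1,1]$.

**THEOREM 2.1.** *Let A1 hold, and let $\{X_t\}$ be NED with envelope $v$. Then, for all $k\ge1$,*
$$\alpha_\sigma(2k)\le\alpha_\varepsilon(k)+\frac1\sigma\Big\{I_\xi\sum_{m>k}v(m)\Big\}^{1/2}, \tag{2.2}$$
*and the same inequality holds with β in place of α. In particular, if $\sum v(m)<\infty$, then $\{\widetilde X_t\}$ inherits α-mixing or β-mixing from the inputs, for every $\sigma>0$.*

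**Remark 2.1.** Take noise supported in $[-1,1]$. Independently for each $t$, draw $X_t^*$ from the conditional law of $X_t$ given $\widetilde X_t$. Then $\{X_t^*\}$ obeys (2.2), has exactly the marginal law of $X_t$, and lies within $2\sigma$ of $X_t$ in every coordinate at every date. Thus an NED process with a summable envelope and mixing inputs is a uniform limit of mixing processes with the same marginal law.

**Remark 2.2.** For $v(m)=m^{-a}$, $a>1$, and i.i.d. inputs, (2.2) gives the order $\min\{1,\sigma^{-1}k^{(1-a)/2}\}$. This order is attained for each $k$ and $\sigma$. Take standard normal inputs and noise, and let
$$X_t=\Big(\sigma\varepsilon_t,\ c\sum_{0\le s<3k}\varepsilon_{t-s}\Big),\qquad c=(3k)^{-(a+1)/2}.$$
Sum the first noisy coordinate over $(-k,0]$ and the second over $[k,2k)$. The two sums are jointly normal with correlation at least $ck/\{2(\sigma^2+4c^2k^2)\}^{1/2}$, and their signs give the required events.

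When the envelope is not summable, no choice of noise works, even if the noise is large, heavy-tailed, or serially dependent.

**THEOREM 2.2.** *Let $v$ be an envelope with $\sum v(m)=\infty$, and let $\{N_t\}$ be any real stationary process. There are real processes $\{X_t\}$, independent of $\{N_t\}$ and NED with envelope $v$, of each of the following kinds:*

*(a) the inputs are α-mixing, and $\{X_t+N_t\}$ is not α-mixing;*

*(b) the inputs are i.i.d., and $\{X_t+N_t\}$ is not β-mixing.*

*If $N_0$ is normal, $X_0$ can be taken to have moments of all orders.*

It remains to consider α-mixing with i.i.d. inputs. Here the threshold is different.

**THEOREM 2.3.** *Let the noise in A1 be standard normal, let $\sigma>0$, and let $v$ be an envelope with $mv(m)$ nonincreasing. Then $\{\widetilde X_t\}$ is α-mixing for every NED process with i.i.d. inputs and envelope $v$ if and only if*
$$\sum_{m\ge3}\frac{v(m)}{\log\log m}<\infty. \tag{2.3}$$

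**Remark 2.3.** Suppose that $v(m)=1/(m\log m\log\log m)$ for large $m$ and that the inputs are i.i.d. Gaussian noise then always produces α-mixing, but it need not produce β-mixing. For $v(m)=1/(m\log m)$ it need not produce either.

## 3. GENERAL RESULTS

Theorem 2.1 does not depend on the additive form of the noise. Let $Q$ be a Markov kernel from $\mathbb R^d$ to a Polish space. Suppose that, given all the inputs, the observations $O_t$ are independent with laws $Q(X_t,\cdot)$. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and put
$$u(m)=\mathbb EH^2\{Q(X_0,\cdot),Q(X_0^{(m)},\cdot)\}.$$

**THEOREM 3.1.** *For all $k,l\ge1$, the mixing coefficients of $\{O_t\}$ satisfy*
$$\alpha_O(k+l)\le\alpha_\varepsilon(k)+2\Big\{\sum_{m>l}u(m)\Big\}^{1/2},$$
*and the same inequality holds with β in place of α.*

**Remark 3.1.** We have $u(m)\le Cv(m)$ for Poisson counts with intensity $X_t^2$, and for stochastic volatility returns $e^{X_t}\xi_t$ with normal $\xi_t$. The latent process need not be mixing.

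The next result involves neither noise nor NED. Let $\{W_t\}$ be a stationary process with values in a Polish space. Let $\mathsf I$ denote conditional mutual information, and define
$$h(n)=\mathsf I\big(W_n;\,(W_t)_{t\le0}\mid W_1,\ldots,W_{n-1}\big). \tag{3.1}$$
This is the excess logarithmic loss from predicting with $n-1$ lags in place of the whole past. The process is *mixing in the ergodic sense* if $\mathsf P(A\cap S^{-n}B)\to\mathsf P(A)\mathsf P(B)$ for each fixed pair of events, where $S$ is the shift. Every stationary function of an i.i.d. sequence has this property.

**THEOREM 3.2.** *Let $v$ be an envelope with $mv(m)$ nonincreasing. If (2.3) holds, then every stationary process that is mixing in the ergodic sense and satisfies $h(n)\le v(n)$ for all $n$ is α-mixing. If (2.3) fails, some such process is not α-mixing.*

**Remark 3.2.** The sum $\sum h(n)$ is the information between past and future. When it is finite, mixing in the ergodic sense is known to imply β-mixing; see Bradley (2005). Theorem 3.2 shows exactly how far the sum may diverge, among envelopes with $mv(m)$ nonincreasing, before α-mixing can be lost.

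## 4. SEMIPARAMETRIC ESTIMATION WITH AN ARBITRARY FIRST STAGE

We observe $(X_t,Y_{t1},Y_{t2})$ for $1\le t\le T$. Define
$$g_i(x)=\mathbb E(Y_{ti}\mid X_t=x),\qquad e_{ti}=Y_{ti}-g_i(X_t),\qquad\theta=\mathbb E(e_{t1}e_{t2}).$$
The slope in a partially linear regression is a ratio of two parameters of this form. Fix $a>1$.

**A2.**

(a) The process $\{(X_t,Y_{t1},Y_{t2})\}$ is NED with envelope $m^{-a}$, and $\alpha_\varepsilon(k)\le k^{-a}$.

(b) We have $|Y_{ti}|\le1$, and each $g_i$ has a 1-Lipschitz version from $\mathbb R^d$ to $[-1,1]$.

**A3.** The noise satisfies A1, and $p_\xi$ is supported in $[-1,1]$.

No condition is placed on the dimension or the distribution of $X_t$. A *first stage* is any pair $f=(f_1,f_2)$ of Borel functions from $\mathbb R^d$ to $[-1,1]$. It has *error at most $r$ at noise level $\sigma$* if
$$\mathbb E\{f_i(X_0+\sigma\xi_0)-g_i(X_0)\}^2\le r^2,\qquad i=1,2. \tag{4.1}$$
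The case $\sigma=0$ is the usual mean square requirement. The debiased estimator and its infeasible counterpart are
$$\hat\theta(f)=\frac1T\sum_{t=1}^T\{Y_{t1}-f_1(\widetilde X_t)\}\{Y_{t2}-f_2(\widetilde X_t)\},\qquad\bar\theta=\frac1T\sum_{t=1}^Te_{t1}e_{t2}. \tag{4.2}$$

Following Balakrishnan et al. (2023), we first treat $f$ as given. Let $\mathcal M(f,r,\sigma)$ be the class of processes satisfying A2 and (4.1), and put
$$\mathcal R_T(r,\sigma)=\sup_{d,\,f}\ \inf_{\check\theta}\ \sup_{\mathcal M(f,r,\sigma)}\mathbb E|\check\theta-\theta|.$$
The infimum is over all estimators, possibly randomized. They may use the unperturbed data and may depend on $f$, $r$, $\sigma$, and $a$.

**THEOREM 4.1.** *Let A3 hold. For $T\ge1$, $0<r\le1$, and $0\le\sigma\le1$, put*
$$\tau=\min\{1,(\sigma^2T^a)^{-1/(2a+2)}\},$$
*with $\tau=1$ when $\sigma=0$. Then*
$$\mathcal R_T(r,\sigma)\asymp T^{-1/2}+r^2+r\tau. \tag{4.3}$$
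*The estimator $\hat\theta(f)$ attains this rate, and throughout $\mathcal M(f,r,\sigma)$,*
$$\mathbb E|\hat\theta(f)-\bar\theta|\le C\,(T^{-1/2}r^{1-1/a}+r^2+r\tau). \tag{4.4}$$
*The constants depend only on $a$ and $p_\xi$. The lower bound holds already for $d=1$ and i.i.d. inputs. When $\sigma=0$, it remains valid if the envelope in A2(a) is replaced by any strictly positive envelope.*

**Remark 4.1.** The term $r\tau$ is the price of NED. At $\sigma=0$ the rate is $T^{-1/2}+r$, so no debiasing scheme removes the first-order effect of the first stage, even under geometric NED. At the customary accuracy $r=T^{-1/4}$, root-$T$ estimation is possible exactly when $\sigma$ is at least of order $T^{-(a-1)/4}$. For $\sigma=r=T^{-1/4}$, this means $a\ge2$.

**Remark 4.2.** The lower bound concerns what accuracy alone can guarantee. Its least favorable designs are discrete, with a range that grows with $T$, and its first stages vary rapidly. Smooth first stages tolerate noise automatically: an $L$-Lipschitz fit with error $r$ at level zero has error at most $r+L\sigma\sqrt d$ at level $\sigma$.

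We next learn $f$ from the same series, in three steps.

1. Add noise of level $\sigma_T$ to all $d+2$ coordinates of the data.
2. Split the sample into two blocks of equal length, discarding $2\lceil T^{3/4}\rceil$ central observations (one more if $T$ is odd).
3. Apply any algorithm to one noisy block to obtain a first stage, and evaluate the average $\hat\theta(f)$ on the other block, using its noisy responses. Exchange the blocks, and let $\hat\theta_{\rm CF}$ be the mean of the two results.

The error of a fitted first stage means the smallest $r$ in (4.1), with the fitted functions held fixed.

**THEOREM 4.2.** *Let A2 and A3 hold for a fixed process with β-mixing inputs. Suppose that $T^{-(a-1)/4}\le\sigma_T\to0$, and that both fitted first stages have error $o_P(T^{-1/4})$ at level $\sigma_T$. Then $\hat\theta_{\rm CF}=\bar\theta+o_P(T^{-1/2})$, and*
$$\sqrt T(\hat\theta_{\rm CF}-\theta)\xrightarrow{d}N\Big(0,\sum_{t\in\mathbb Z}\operatorname{Cov}(e_{01}e_{02},\,e_{t1}e_{t2})\Big).$$

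**Remark 4.3.** If $a>2$, the choice $\sigma_T=T^{-(a-1)/4}$ is $o(T^{-1/4})$. It then suffices for the algorithm to estimate the regression functions of the noisy data at rate $o_P(T^{-1/4})$. Those data are β-mixing, with coefficients bounded by Theorem 2.1.

**Remark 4.4.** Without noise, cross-fitting can be inconsistent even in (1.1), whatever the gap between the blocks. Let the responses be random signs, independent of each other and of $\{X_t\}$, so that $g_i=0$ and $\theta=0$. Given one training value $X_s$, let both fits be the indicator of
$$\{2^jX_s+q:j\in\mathbb Z,\ q\in\mathbb Q\}.$$
Since $X_0$ is uniform on $[-2,2]$, the fits have error zero. Yet they equal one at every $X_t$, so the estimator converges to one.

## APPENDIX A: Auxiliary Lemmas

We write $\|\cdot\|_q$ for the $L_q$ norm, TV for total variation distance, and KL for Kullback–Leibler divergence. The constant $C$ may change from line to line. The first lemma collects standard facts.

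**LEMMA A.1.**

*(a) We have $\mathrm{TV}\le H$, and $H^2$ is subadditive over countable products. Under A1, the laws of $x+\sigma\xi_0$ and $x'+\sigma\xi_0$ satisfy $H^2\le I_\xi\|x-x'\|^2/(4\sigma^2)$.*

*(b) If $\phi$ is $\mathcal A$-measurable and $|\phi|\le1$, then*
$$\|\mathbb E(\phi\mid\mathcal B\vee\mathcal C)-\mathbb E(\phi\mid\mathcal C)\|_2^2\le2\,\mathsf I(\mathcal A;\mathcal B\mid\mathcal C).$$

*(c) If $P_0(E)\le\delta<1$, then $P(E)\le\{\mathrm{KL}(P\|P_0)+\log2\}/\log(1/\delta)$.*

**Proof.** The first two claims in (a) follow from the Cauchy–Schwarz inequality and the multiplicativity of the Hellinger affinity. For the third, apply in each coordinate the bound
$$\int\{\sqrt{p_\xi(u+c)}-\sqrt{p_\xi(u)}\}^2du\le c^2I_\xi/4.$$
Part (b) is Pinsker's inequality for the two conditional laws on $\mathcal A$. Part (c) follows because KL does not increase when only the indicator of $E$ is observed. ■

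In the setting of Theorem 3.2, put
$$\mathcal P=\sigma(W_t:t\le0),\qquad\mathcal P_s=\sigma(W_t:-s<t\le0),\qquad\mathcal G_n=\sigma(W_t:1\le t\le n).$$

**LEMMA A.2.** *If $h\le v$ for an envelope $v$, then for $s\ge1$ and $0\le n<N$,*
$$\mathsf I(\mathcal P;\mathcal G_N\mid\mathcal G_n)\le\sum_{n<t\le N}v(t), \tag{A.1}$$
$$\mathsf I(\mathcal P;\mathcal G_N\mid\mathcal P_s)\le Nv(s), \tag{A.2}$$
$$\mathsf I(\mathcal P_s;\mathcal G_N\mid\mathcal G_n)\le s\,v(n+1). \tag{A.3}$$

**Proof.** By stationarity, $\mathsf I(\mathcal P;W_t\mid\mathcal P_s\vee\mathcal G_{t-1})=h(t+s)$. The chain rule then gives
$$\mathsf I(\mathcal P_s;W_t\mid\mathcal G_{t-1})=h(t)-h(t+s).$$
By the chain rule in $t$, the three left-hand sides equal, respectively,
$$\sum_{n<t\le N}h(t),\qquad\sum_{t=1}^Nh(t+s),\qquad\sum_{n<t\le N}\{h(t)-h(t+s)\}.$$
The last sum telescopes and is at most $\sum_{n<t\le n+s}h(t)$. ■

**LEMMA A.3.** *Let A1 and A2 hold. Let $Z_t=\Phi(X_t,Y_{t1},Y_{t2},\xi_t)$ have mean zero and satisfy $\|Z_t\|_2\le\varrho$. Suppose that the function $\mathbb E\Phi(\cdot,\xi_0)$ is bounded by $L$ and is $L$-Lipschitz on $\mathbb R^d\times[-1,1]^2$, where $L\ge\varrho$. Then*
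$$\Big\|\sum_{t=1}^TZ_t\Big\|_2\le C_a\,T^{1/2}\varrho^{1-1/a}L^{1/a}.$$
*For fixed $\Phi$, the sum $T^{-1/2}\sum_{t\le T}Z_t$ is asymptotically normal with variance $\sum_t\operatorname{Cov}(Z_0,Z_t)$.*

**Proof.** Let $\mathcal F_t=\sigma(\varepsilon_s,\xi_s:s\le t)$. For $m\ge1$, integrate out $\xi_m$. Then replace the data at time $m$ by their approximation of order $\lceil m/2\rceil$, with the responses clipped to $[-1,1]$. The replacement costs at most $CLm^{-a/2}$ in $L_2$.

The resulting variable $\zeta$ is bounded by $L$ and depends only on inputs dated at least $m/2$. The covariance inequality for bounded variables gives
$$\|\mathbb E(\zeta\mid\mathcal F_0)-\mathbb E\zeta\|_2^2\le4L^2\alpha_\varepsilon(\lceil m/2\rceil).$$
Hence $\|\mathbb E(Z_m\mid\mathcal F_0)\|_2\le\min(\varrho,CLm^{-a/2})$.

Put $\pi_m=\|\mathbb E(Z_m\mid\mathcal F_0)-\mathbb E(Z_m\mid\mathcal F_{-1})\|_2$. Expanding each $Z_t$ into martingale differences shows that
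$$\Big\|\sum_{t\le T}Z_t\Big\|_2\le T^{1/2}\sum_{m\ge0}\pi_m,\qquad\sum_{m\ge n}\pi_m^2=\|\mathbb E(Z_n\mid\mathcal F_0)\|_2^2.$$
By the Cauchy–Schwarz inequality on dyadic blocks,
$$\sum_{m\ge0}\pi_m\le\varrho+\sum_{j\ge0}2^{j/2}\min(\varrho,CL2^{-ja/2})\le C_a\varrho(L/\varrho)^{1/a}.$$
Finally, an adapted stationary ergodic sequence with $\mathbb E(Z_0\mid\mathcal F_{-\infty})=0$ and $\sum\pi_m<\infty$ obeys the stated central limit theorem (Hannan, 1973; Heyde, 1974). ■

## APPENDIX B: Proofs of the Theorems

The results of Section 3 are proved first, followed by those of Sections 2 and 4.

**Proof of Theorem 3.1.** Put $\delta=\{\sum_{m>l}u(m)\}^{1/2}$. For $t\ge k+l$, let $O'_t$ be generated from $X_t^{(t-k+1)}$ in place of $X_t$. Given the inputs, both futures have product laws and are independent of $(O_t)_{t\le0}$. By Lemma A.1(a) and Jensen's inequality, the expected total variation distance between these product laws is at most $\delta$.

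The replacement therefore changes the joint law of past and future by at most $\delta$. It also changes the product of their laws by at most $\delta$. After the replacement, past and future are obtained by independent randomizations from $(\varepsilon_t)_{t\le0}$ and $(\varepsilon_t)_{t\ge k}$. Such randomizations increase neither α nor β. ■

**Proof of Theorem 3.2.** Assume (2.3). The converse is proved together with Theorem 2.3.

Let $\phi$ be $\mathcal P$-measurable and $\psi$ be $\mathcal G_\infty$-measurable, both bounded by one. Put $n_j=(j!)^2$ and
$$\phi_j=\mathbb E(\phi\mid\mathcal P_{n_j}),\qquad\Delta_j=\phi_{j+2}-\phi_{j-1},\qquad\psi_j=\mathbb E(\psi\mid\mathcal G_{n_{j+1}})-\mathbb E(\psi\mid\mathcal G_{n_j}).$$
Orthogonality gives $\sum\|\psi_j\|_2^2\le1$ and $\sum\|\Delta_j\|_2^2\le3$. Let $J_l=2^{2^l}$. Steps 1–3 show that
$$\sup_{\phi,\psi}\Big|\sum_{j\ge J_L}\mathbb E(\phi\psi_j)\Big|\longrightarrow0\qquad\text{as }L\to\infty. \tag{B.1}$$

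*Step 1: only comparable time scales interact.* Since $v(n)\le v(1)/n$, Lemma A.1(b) and (A.3) give
$$|\mathbb E(\phi_{j-1}\psi_j)|\le\{2n_{j-1}v(n_j)\}^{1/2}\|\psi_j\|_2\le Cj^{-1}\|\psi_j\|_2.$$
Conditioning on $\mathcal P_{n_{j+2}}\vee\mathcal G_{n_{j+1}}$ and using (A.2) gives
$$|\mathbb E\{(\phi-\phi_{j+2})\psi_j\}|\le\{2n_{j+1}v(n_{j+2})\}^{1/2}\|\psi_j\|_2\le Cj^{-1}\|\psi_j\|_2.$$
We may therefore replace $\phi$ by $\Delta_j$ in the $j$th term of (B.1), at a total cost of $CJ_L^{-1/2}$.

*Step 2: scales on which $\phi$ concentrates.* For large $n$, the monotonicity of $mv(m)$ and (2.3) imply
$$nv(n)\log n\le\sum_{m\le n}v(m)\le C\log\log n.$$
Hence $n_jv(n_j)\le C/j$, and $\sum_{n_j<t\le n_{j+1}}v(t)\le Cj^{-1}\log j$.

Call $j$ *heavy* if $\|\Delta_j\|_2^2>j^{-1/2}$, and *light* otherwise. For heavy $j$, Lemma A.1(b) and (A.1) give
$$|\mathbb E(\Delta_j\psi_j)|\le C\Big(\frac{\log j}{j}\Big)^{1/2}\|\psi_j\|_2\le C\frac{(\log j)^{1/2}}{j^{1/4}}\|\Delta_j\|_2\|\psi_j\|_2.$$
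The heavy indices $j\ge J_L$ thus contribute at most $CJ_L^{-1/4}(\log J_L)^{1/2}$.

*Step 3: the remaining scales.* Let $R_l$ be the sum of $\Delta_j\psi_j$ over light $j\in[J_l,J_{l+1})$. It depends on the past and on $W_1,\ldots,W_{N_l}$, where $N_l=n_{J_{l+1}}$.

Let $P_0$ be the product of the laws of past and future. The $\psi_j$ are orthogonal, so under $P_0$ the second moment of $R_l$ is the sum of $\|\Delta_j\|_2^2\|\psi_j\|_2^2$ over the same indices. This is at most $J_l^{-1/2}$, and hence
$$P_0(|R_l|>J_l^{-1/8})\le J_l^{-1/4}.$$
By Lemma A.1(c) and (A.1), the true probability satisfies
$$\mathsf P(|R_l|>J_l^{-1/8})\le C2^{-l}\Big\{1+\sum_{m\le N_l}v(m)\Big\}=:\eta_l.$$
Because $\log\log N_l\le C2^l$, exchanging the order of summation yields
$$\sum_l\eta_l\le C+C\sum_{m\ge3}\frac{v(m)}{\log\log m}<\infty.$$
Thus $R=\sum_{l\ge L}R_l$ is bounded in absolute value by $\sum_{l\ge L}J_l^{-1/8}$, outside an event of probability at most $\sum_{l\ge L}\eta_l$.

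The square function of a martingale bounded by one has $L_4$ norm at most an absolute constant (Burkholder, 1966). Consequently,
$$\|R\|_2\le\Big\|\Big(\sum_j\Delta_j^2\Big)^{1/2}\Big\|_4\,\Big\|\Big(\sum_j\psi_j^2\Big)^{1/2}\Big\|_4\le C.$$
The same bound justifies exchanging summation and expectation. It follows that $\mathbb E|R|\to0$ uniformly in $\phi$ and $\psi$, which proves (B.1).

*Step 4: conclusion.* By (B.1), the bilinear form $\mathbb E(\phi\psi)$ is a uniform limit, on the unit balls of $L_\infty$, of forms $\mathbb E\{\phi\,\mathbb E(\psi\mid\mathcal G_n)\}$. Since $\mathsf I(\mathcal P;\mathcal G_n)<\infty$, each of these equals $\int\Lambda_n\phi\psi\,dP_0$ for some $\Lambda_n\in L_1(P_0)$. Approximate $\Lambda_n$ by finite sums of products of a past function and a future function. This shows that $\mathbb E(\phi\psi)$ is jointly continuous along uniformly bounded sequences that converge weakly in $L_2$.

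Suppose that $\{W_t\}$ is not α-mixing. Then there are centered variables $\phi^{(k)}$ and $\psi^{(k)}$, bounded by one and determined by the dates $t\le-k$ and $t\ge k$, respectively, with $\mathbb E(\phi^{(k)}\psi^{(k)})\ge c>0$. Pass to weak limits $\phi$ and $\psi$ along a subsequence. These are centered, are measurable for the past tail and the future tail, and satisfy $\mathbb E(\phi\psi)\ge c$.

Both tails are shift invariant. Hence $\phi\circ S^n$ and $\psi\circ S^n$ remain functions of the past and of the future. They tend weakly to zero, by mixing in the ergodic sense. Therefore
$$\mathbb E(\phi\psi)=\mathbb E\{(\phi\circ S^n)(\psi\circ S^n)\}\to0,$$
a contradiction. ■

**Proof of Theorem 2.1.** Lemma A.1(a) gives $u(m)\le I_\xi v(m)/(4\sigma^2)$. Apply Theorem 3.1 with $l=k$. ■

**Proof of Theorem 2.2.** Put $w_j=v(2^j)-v(2^{j+1})$ and $u_j=\min(1,2^jw_j)$. Condensation and summation by parts show that $\sum u_j=\infty$. For $j\ge10$, define
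$$A_j^2=1+\sum_{i\le j}u_i,\qquad p_j=u_j/A_j^2,\qquad q_j=2^{-j}p_j.$$
Then $A_j\to\infty$, $p_j\to0$, and $\sum p_j=\infty$ by the Abel–Dini theorem. Moreover,
$$\sum_{j:\,2^j\ge m}A_j^2q_j\le v(m). \tag{B.2}$$

Let $K_j=\min\{j,1/\mathsf P(|N_0|\ge A_j/2)\}$, which tends to infinity. Choose a nondecreasing sequence $G_j\ge A_j$ with $\mathsf P(|N_0|>G_j)\le3^{-j}$, and put $M_j=4\sum_{10\le i\le j}G_i$.

*Part (a).* Take mutually independent Bernoulli variables $S_{tj}$ (marks) and $D_{tj}$ (decoys), with means $q_j$ and $K_jq_j$. Define
$$R_{tj}=\max(S_{t-2^j,j},D_{tj}),\qquad\varepsilon_t=(S_{tj},R_{tj})_{j\ge10}.$$
The expected number of nonzero coordinates of $\varepsilon_t$ is at most $\sum_{j\ge10}(2+j)2^{-j}<0.03$. In particular, $\varepsilon_t$ is almost surely countably valued.

The pairs $(S_{tj},R_{t+2^j,j})$ are independent across $(t,j)$. The squared correlation within a pair is at most $q_j/\mathsf P(R_{0j}=1)\le1/K_j$. For independent pairs of σ-fields, the maximal correlation of the joins is the supremum of the individual maximal correlations (the Csáki–Fischer theorem; see Bradley, 2005). Only pairs with $2^j\ge k$ can straddle a gap of length $k$. Hence
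$$\alpha_\varepsilon(k)\le\sup_{2^j\ge k}K_j^{-1/2}\to0.$$

Set
$$X_t=\begin{cases}-M_j,&\text{if }S_{tj}\text{ is the only nonzero coordinate of }\varepsilon_t,\\ M_j+A_jS_{t-2^j,j},&\text{if }R_{tj}\text{ is the only nonzero coordinate of }\varepsilon_t,\\ 0,&\text{otherwise.}\end{cases}$$
Omitting the terms with lag $2^j\ge m$ proves (1.2), by (B.2).

Choose integer intervals $\mathcal J$ with $\min\mathcal J\to\infty$ and $\frac12\sum_{j\in\mathcal J}p_j\to0.1$. Let $\Gamma=\{(t,j):j\in\mathcal J,\ -2^{j-1}<t\le0\}$, so that $\sum_\Gamma q_j\to0.1$. With $O_t=X_t+N_t$, define
$$\mathcal A=\bigcup_\Gamma\{|O_t+M_j|<A_j/2\},\qquad\mathcal B=\bigcup_\Gamma\{|O_{t+2^j}-M_j-A_j|<A_j/2\}.$$
The gap between the dates involved in these two events tends to infinity.

The $(t,j)$ event in $\mathcal A$ requires $S_{tj}=1$ or noise larger than $G_j$ in absolute value. The corresponding event in $\mathcal B$ has one further possible cause, a decoy together with noise of size at least $A_j/2$. That cause has probability at most $q_j$. Hence
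$$\mathsf P(\mathcal A)\le0.1+o(1),\qquad\mathsf P(\mathcal B)\le0.2+o(1).$$

Both events occur if $S_{tj}=1$ for exactly one $(t,j)\in\Gamma$, the inputs at dates $t$ and $t+2^j$ have no additional nonzero coordinates, and the noise at both dates is smaller than $A_j/2$ in absolute value. A union bound conditional on $S_{tj}=1$ gives
$$\mathsf P(\mathcal A\cap\mathcal B)\ge0.1(1-0.1-0.06)-o(1).$$
The covariance of the two events is thus at least $0.06-o(1)$, so $\{O_t\}$ is not α-mixing.

*Part (b).* Use the i.i.d. inputs $\varepsilon_t=(S_{tj})_j$. Set $X_t=-M_j$ if $S_{tj}$ is the only nonzero coordinate, and $X_t=\max_jA_jS_{t-2^j,j}$ otherwise. Again (B.2) gives (1.2). As in part (a), the event
$$\bigcup_\Gamma\{|O_t+M_j|<A_j/2,\ O_{t+2^j}>A_j/2\}$$
has probability at least $0.08-o(1)$. If past and future are made independent, its probability is at most
$$\{0.1+o(1)\}\max_{j\in\mathcal J}\mathsf P(O_0>A_j/2)\to0.$$
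Thus $\{O_t\}$ is not β-mixing.

For normal $N_0$ we may take $G_j=O(\sqrt j)$. Since $q_j\le2^{-j}$ and $K_j\le j$, all moments of $X_0$ are then finite in both constructions. ■

**Proof of Theorem 2.3.** *Sufficiency.* The process $W_t=(\varepsilon_t,\widetilde X_t)$ is a stationary function of an i.i.d. sequence. Given its past, $\varepsilon_n$ has its marginal law, and given $\varepsilon_n$ as well, $\widetilde X_n$ has the law $N(X_n,\sigma^2I_d)$.

Replacing $X_n$ by $X_n^{(n)}$ produces a predictive law that uses only $W_1,\ldots,W_{n-1}$. The information (3.1) is the smallest expected Kullback–Leibler divergence over such predictive laws. Hence
$$h(n)\le v(n)/(2\sigma^2), \tag{B.3}$$
and Theorem 3.2 applies.

*Necessity.* Suppose that (2.3) fails. Let $C_0\ge1$ be a constant chosen below. For $j\ge3$, put
$$\delta_j=\min\{1,2^jv(2^j)\},\qquad\vartheta_j^2=C_0\log j,\qquad p_j=\frac{\delta_{j+2}}{32\vartheta_j^2},\qquad q_j=2^{-j}p_j.$$
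Then $p_j\to0$, and $\sum p_j=\infty$ by condensation.

Let the i.i.d. inputs equal $j$ with probability $q_j$ and equal zero otherwise. Let $c_0\equiv0$, and define
$$c_j(s)=\vartheta_j2^{-j/2}\big(1\{0<s\le2^{j+1}\}-1\{2^{j+1}<s\le2^{j+2}\}\big),$$
$$Z_t=\sum_{s\ge1}c_{\varepsilon_{t-s}}(s),\qquad X_t=\varepsilon_t^3+Z_t.$$
The summands of $Z_t$ are independent and uniformly bounded, and their first absolute moments are summable. Hence $\mathbb Ee^{|Z_t|}<\infty$. Replacing the summands with $s\ge m$ by their means causes a mean squared error of at most
$$\sum_{j:\,2^{j+2}\ge m}4\vartheta_j^2q_j\le\frac{mv(m)}8\sum_{j:\,2^{j+2}\ge m}2^{-j}\le v(m).$$
So $\{X_t\}$ is NED with envelope $v$.

Consider the block statistics
$$V_j=2^{-j/2}\sum_{2^{j-1}<t\le2^j}(\widetilde X_t-\mathbb E\widetilde X_t)=V_j'+V_j'',$$
where $V_j'$ comes from the i.i.d. variables $\varepsilon_t^3+\sigma\xi_t$ and $V_j''$ comes from $Z_t$. The former variables have variance at least $\sigma^2$ and moments bounded uniformly in $C_0$. For sufficiently large $C_0$, the Berry–Esseen theorem therefore gives $\mathsf P(|V_j'|\ge\vartheta_j/8)\le Cj^{-2}$.

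The block sum $\sum_tc_i(t-s)$ is at most $C\vartheta_i2^{-i/2+\min(i,j)}$ in absolute value. It is nonzero for at most $C2^i$ dates $s$; when $i<j$, this uses $\sum_sc_i(s)=0$. Independence of the inputs gives
$$\operatorname{Var}(V_j'')\le C\sum_i\vartheta_i^2p_i2^{-|i-j|}.$$
Since $\vartheta_i^2/\vartheta_j^2\le C(1+|i-j|)$, Chebyshev's inequality yields
$$\gamma_j:=\mathsf P(|V_j|\ge\vartheta_j/4)\le Cj^{-2}+C\sum_i2^{-|i-j|/2}p_i. \tag{B.4}$$
In particular, $\gamma_j\to0$.

Choose integer intervals $\mathcal J$ with $\min\mathcal J\to\infty$ and $\sum_{\mathcal J}p_j\to\lambda>0$. Put $\mathcal B=\bigcup_{j\in\mathcal J}\{|V_j|\ge\vartheta_j/4\}$. By (B.4), $\mathsf P(\mathcal B)\le C\lambda+o(1)$. Fix $\lambda$ so that $C\lambda\le1/2$.

Let $\mathcal A^*$ be the event that $\varepsilon_s=j$ for some $j\in\mathcal J$ and some $s\in(-2^j,0]$. Then $\mathsf P(\mathcal A^*)\ge1-e^{-\lambda}-o(1)$. Changing such an input from $0$ to $j$ increases $V_j$ by exactly $\vartheta_j/2$. Since $\mathsf P(\varepsilon_s=0)\ge1/2$, it follows that $\mathsf P(\mathcal B^c\mid\varepsilon_s=j)\le2\gamma_j$. Hence
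$$\mathsf P(\mathcal A^*\setminus\mathcal B)\le2\sum_{j\in\mathcal J}p_j\gamma_j\to0.$$

Finally, define $\mathcal A$ by replacing $\{\varepsilon_s=j\}$ in $\mathcal A^*$ with the observable event $\{|\widetilde X_s-j^3|<j^2\}$. These two events agree unless $|Z_s+\sigma\xi_s|\ge j^2$. Thus
$$\mathsf P(\mathcal A\triangle\mathcal A^*)\le C\sum_{j\in\mathcal J}2^je^{-j^2}\to0.$$
The events $\mathcal A$ and $\mathcal B$ are separated by a gap tending to infinity, and their covariance is at least $(1-e^{-\lambda})/2-o(1)$. So $\{\widetilde X_t\}$ is not α-mixing.

With $\sigma=1$, this example and (B.3) also prove the converse in Theorem 3.2. ■

**Proof of Theorem 4.1.** *Upper bound.* Put $\Delta_{ti}=f_i(\widetilde X_t)-g_i(X_t)$. Then
$$\hat\theta(f)-\bar\theta=\frac1T\sum_t(\Delta_{t1}\Delta_{t2}-\Delta_{t1}e_{t2}-\Delta_{t2}e_{t1}).$$
The first average has $L_1$ norm at most $r^2$. The other two are symmetric, and we treat the one with $\Delta_{t1}e_{t2}$. Its $L_1$ norm is at most $2r$, which suffices if $\tau=1$.

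Suppose that $\tau<1$. Let $b=r/\tau$, and let $\chi_b$ denote clipping to $[-b,b]$. The part removed by clipping satisfies
$$\mathbb E|\{\Delta_{t1}-\chi_b(\Delta_{t1})\}e_{t2}|\le2r^2/b=2r\tau.$$
The remainder $Z_t=\chi_b(\Delta_{t1})e_{t2}$ is centered, because $\mathbb E(e_{t2}\mid X_t,\xi_t)=0$. It satisfies $\|Z_t\|_2\le2r$.

The function
$$x\longmapsto\mathbb E\chi_b\{f_1(x+\sigma\xi_0)-g_1(x)\}$$
is bounded by 2. By A2(b) and Lemma A.1(a), it is Lipschitz with constant $1+b\sqrt{I_\xi}/\sigma$. Lemma A.3, with $L=C(1+b/\sigma)$, gives
$$\Big\|\frac1T\sum_tZ_t\Big\|_2\le CT^{-1/2}r^{1-1/a}\{1+(b/\sigma)^{1/a}\}=C(T^{-1/2}r^{1-1/a}+r\tau).$$
The last equality uses $\tau^{1+1/a}=T^{-1/2}\sigma^{-1/a}$. This proves (4.4). Lemma A.3 also gives $\|\bar\theta-\theta\|_2\le CT^{-1/2}$, and the upper bound in (4.3) follows.

*Lower bound: the first two terms.* We use the standard device of randomly labeled sites (Robins et al., 2009; Balakrishnan et al., 2023). Let $U_t$ be i.i.d. uniform on $\{1,\ldots,M\}$. For fixed $T$, the sites $U_1,\ldots,U_T$ are distinct with probability tending to one as $M\to\infty$.

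Take $X_t=2U_t$, $f=0$, and responses in $\{-1,1\}$. Let $P_c$ be the i.i.d. model in which the responses are independent of $X_t$ and have joint probabilities $(1+cy_1y_2)/4$. Then $g_i=0$ and $\theta=c$. The $T$-sample laws for $c=0$ and $c=T^{-1/2}/2$ have divergence at most $1/4$, which gives the term $T^{-1/2}$.

Next, label the sites with independent random signs $s(u)$. Given $U_t$, let the two responses be independent with mean $rs(U_t)$. Each labeling gives a member of $\mathcal M(f,r,\sigma)$ with $\theta=0$. On the event of distinct sites, the mixture over labelings coincides with $P_{r^2}$. This gives the term $r^2$.

*Lower bound: the term $r\tau$.* We may assume $r\le\tau$, since otherwise $r\tau\le r^2$. We construct two families of processes. The first is i.i.d. The second imitates it, except during rare long episodes that displace the covariate only slightly. Put
$$s_0=\max(\sigma,T^{-a/2}),\qquad p=\tau^2/36,\qquad K=\lceil\tau/r\rceil,\qquad w(k)=(1-|k|/K)_+.$$
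Then
$$s_0^2T^a\tau^{2a+2}=1,\qquad2p/K^2\le r^2,\qquad2p/K\le r,\qquad p/K\ge r\tau/72. \tag{B.5}$$

Define a *reference law* for $(\kappa,\kappa',Y)$ as follows. Let $\kappa$ be uniform on $\{-K,\ldots,K\}$, and given $\kappa$, let $G$ be Bernoulli with mean $w(\kappa)$. Let $Y$ be a random sign and $B$ be Bernoulli with mean $p$, independent of each other and of $(\kappa,G)$. Set
$$F=YGB,\qquad\kappa'=\kappa+F.$$
Since $w(\pm K)=0$, we have $|\kappa'|\le K$. Also, $\mathsf P(F\ne0)=pK/(2K+1)\ge p/3$.

In both families the data have the form
$$X_t=\Lambda U_t+3s_0\kappa'_t,\qquad Y_{t1}=\kappa_t/K,\qquad Y_{t2}=Y_t,$$
where $\Lambda=6s_0K+3$. Let $f_2=0$. Let $f_1(x)=k/K$ when $|x-\Lambda u-3s_0k|\le s_0$ for some site $u$ and some $|k|\le K$, and let $f_1=0$ elsewhere. By A3, $f_1(\widetilde X_t)=\kappa'_t/K$.

Covariate values belonging to different sites are at least 3 apart. Hence every $[-1,1]$-valued function of the site has a 1-Lipschitz extension to $\mathbb R$ with the same bounds.

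*Family 0.* Label the sites independently, with the reference law of $\kappa'$. Let $\kappa'_t$ be the label of $U_t$, and draw $(\kappa_t,Y_t)$ from the reference law conditional on $\kappa'_t$. For fixed labels, the data are i.i.d.

Direct calculation under the reference law gives
$$\mu_k:=\mathbb E(Y\mid\kappa'=k)=\mathbb E(F\mid\kappa'=k)=\frac{p\{w(k-1)-w(k+1)\}}{2-2pw(k)+p\{w(k-1)+w(k+1)\}},$$
so $|\mu_k|\le2p/K$. At a site with label $k$, the regression functions equal $(k-\mu_k)/K$ and $\mu_k$. By (B.5), every labeling therefore gives a member of $\mathcal M(f,r,\sigma)$.

Let $\nu_k=\mathsf P(F\ne0\mid\kappa'=k)$. Since $FY=1\{F\ne0\}$ and $|\mu_k|\le\nu_k$, the conditional covariance of the responses at such a site is
$$-(\nu_k-\mu_k^2)/K\le-(1-2p)\nu_k/K.$$
Its mean over a random label is at most $-17p/(54K)$. By the law of large numbers,
$$\theta\le-p/(4K) \tag{B.6}$$
for a set of labelings whose probability tends to one as $M\to\infty$.

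*Family 1.* Label the sites independently and uniformly on $\{-K,\ldots,K\}$. Let $\kappa_t$ be the label of $U_t$, and draw $Y_t,G_t,B_t$ as in the reference law. Put $n=\lceil Tp\rceil$. Take further i.i.d. Bernoulli variables $D_t$ with $\mathsf P(D_t=0)^n=1/(1+p)$, and define
$$E_t=\max(D_t,\ldots,D_{t-n+1}),$$
$$F_t=Y_tG_t\{B_t(1-E_t)-E_t\},\qquad\kappa'_t=\kappa_t+F_t.$$

The expression in braces equals $+1$ and $-1$ with the same probability, $p/(1+p)$, and is independent of $(U_t,Y_t,G_t)$. For fixed labels, $Y_t$ is therefore independent of $X_t$, and $g_2=0$. Also, $Y_{t1}$ is a function of the site, so $e_{t1}=0$ and $\theta=0$. The squared error of $f_1$ is
$$\mathbb EF_t^2/K^2\le2p/K^2\le r^2.$$

For fixed labels, the inputs $(U_t,Y_t,G_t,B_t,D_t)$ are i.i.d. The approximation in (1.2) can be made exact for $m\ge n$. If $m<n$, then $m<Tp$. Replacing $E_t$ by zero changes only $X_t$, by at most $6s_0$ and with probability at most $p$. By (B.5), the mean squared error is at most
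$$36s_0^2p=s_0^2\tau^2=(T\tau^2)^{-a}\le m^{-a}. \tag{B.7}$$
Thus every labeling gives a member of $\mathcal M(f,r,\sigma)$.

*Comparison.* Let $\mathbb P_0$ and $\mathbb P_1$ be the sample laws in the two families, averaged over labelings. The probability that $E_1=\cdots=E_T=0$ is
$$(1+p)^{-(T+n-1)/n}\ge(1+p)^{-1-1/p}\ge1/4.$$
Given distinct sites, the triples $(\kappa_t,\kappa'_t,Y_t)$ are i.i.d. with the reference law under $\mathbb P_0$. The same holds under $\mathbb P_1$ if we condition also on the absence of episodes. Hence $\mathbb P_1\ge\frac14\mathbb P_0$ on the event of distinct sites.

For an estimator $\check\theta$, consider the event $\mathcal E=\{\check\theta\le-p/(8K)\}$.

- If $\mathbb P_0(\mathcal E)\le1/2$, then by (B.6) the error in Family 0 is at least $p/(8K)$ with probability at least $1/2-o(1)$.
- Otherwise $\mathbb P_1(\mathcal E)\ge1/8-o(1)$, and on $\mathcal E$ the error in Family 1 is at least $p/(8K)$.

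The $o(1)$ terms vanish as $M\to\infty$, uniformly in $\check\theta$. For large $M$, the maximal risk is therefore at least $p/(80K)$. By (B.5), this is at least $r\tau/5760$.

When $\sigma=0$, we have $\tau=1$, and the construction works with any $s_0\in(0,1]$. Taking $s_0^2\le v(T)$ replaces (B.7) by the bound $v(m)$, for any prescribed positive envelope $v$. ■

**Proof of Theorem 4.2.** Choose a deterministic sequence $r_T=o(T^{-1/4})$ such that both fitted first stages satisfy (4.1) with $r=r_T$, with probability tending to one. The functions
$$f_i^*(x)=\mathbb E\{g_i(X_0)\mid\widetilde X_0=x\}$$
minimize the left-hand side of (4.1). They therefore satisfy the same bound for large $T$. The condition on $\sigma_T$ gives $\tau\le T^{-1/4}$.

For a block $I$, let $\tilde\theta_I(f)$ be the average computed from its noisy data, and let $\bar\theta_I$ be the average of $e_{t1}e_{t2}$ over $I$. For fixed $f$, the noise in the responses adds centered, uncorrelated terms of size $O(\sigma_T)$. Hence (4.4) gives
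$$\mathbb E|\tilde\theta_I(f)-\bar\theta_I|\le\eta_TT^{-1/2},\qquad\eta_T\to0, \tag{B.8}$$
uniformly over all $f$ with error at most $r_T$.

Let $\hat f$ be fitted on the other block. The difference $\tilde\theta_I(\hat f)-\tilde\theta_I(f^*)$ depends only on the two noisy blocks and on any independent randomization used by the algorithm. Put $k=\lceil T^{3/4}\rceil$. By Theorem 2.1, making the blocks independent changes any probability by at most
$$\beta_\varepsilon(k)+C\sigma_T^{-1}k^{-(a-1)/2}\le\beta_\varepsilon(k)+CT^{-(a-1)/8}\longrightarrow0.$$
For independent blocks, condition on $\hat f$ and apply (B.8) to $\hat f$ and to $f^*$. This shows that
$$\tilde\theta_I(\hat f)-\tilde\theta_I(f^*)=o_P(T^{-1/2})$$
under independence, and hence also under the true law.

Applying (B.8) once more to $f^*$ gives $\tilde\theta_I(\hat f)=\bar\theta_I+o_P(T^{-1/2})$ for both blocks. By Lemma A.3, the discarded observations contribute $O_P(T^{3/8})$ to $\sum_t(e_{t1}e_{t2}-\theta)$. Thus $\hat\theta_{\rm CF}=\bar\theta+o_P(T^{-1/2})$, and the central limit theorem in Lemma A.3 gives the limiting distribution. ■
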